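# Spectral Residualization: Nearly Additive Regret for Forecasting with Shared Covariates and Unknown Gaussian Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We forecast $N$ series of length $T$ that share the effect of $d$ covariates but have different unknown dynamics. The covariates are strictly exogenous and otherwise arbitrary. The residual series are independent stationary Gaussian processes with spectral densities in a known range $[1,\kappa]$. We give a polynomial-time two-stage forecaster whose expected log-loss regret is at most $\operatorname{polylog}(NT\kappa)$ times the *sum* of a regression complexity and a dynamics complexity. For a linear effect, ARMA residuals of orders $k_i$, and polynomially bounded scales, the regret is $\widetilde O(d+\sum_i k_i)$. This is minimax optimal up to logarithms when $d\le NT$ and $k_i\le cT/\log(eT)$. The bound involves no mixing coefficient and no lower bound on design eigenvalues. We also show that an unweighted least-squares first stage can leave constant excess error whatever backbone follows it, and that adapting a general nonlinear black-box backbone can require exponentially many evaluations.

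## 1 Introduction

A common way to give covariates to a univariate forecaster is to regress them out and forecast what remains. Zhang et al. (2026) develop this design in Hopformer. Their question is how covariates can be exploited when the temporal model never sees them. In their risk bound, propagated trend error decays like the inverse fourth root of the number of nearly independent time blocks. In their experiments, residualization loses to direct adaptation of the backbone on four of six datasets. What the decomposition can achieve is therefore left open.

The question has a natural quantitative form. A shared effect with $d$ coefficients and $N$ residual models of order $k$ have about $d+Nk$ parameters. However, the optimal predictor multiplies regression coefficients by filter coefficients, so fitting it is nonconvex. The usual convex relaxation regresses each series on $L$ lags of every covariate and has about $NdL$ parameters. Fitting the parts in turn is circular: an accurate regression needs the residual spectrum, and an accurate spectrum needs the regression. Can an efficient method pay only the sum?

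We show that it can, up to logarithms, for independent stationary Gaussian residuals and any strictly exogenous design of polynomially bounded scale. The key is a first stage that needs no estimate of the dynamics. Stationarity makes a tapered Fourier coefficient of the noise almost rotationally symmetric in the complex plane. In the plane, the score of the loss $\log(1+|e|^2)$ weights each frequency nearly as its unknown variance would. One online Newton sweep over frequencies then recovers the noise coefficients with total truncated relative squared error $\widetilde O(d)$, however rough the spectra are. A second stage learns each spectrum from these residuals. Both stages use the same observations, and the guarantee concerns the continuation of the same trajectory.

Three lower bounds accompany the theorem. They show that the additive rate is nearly optimal, that Hopformer's first stage does not attain it, and that it does not extend to arbitrary nonlinear backbones accessed by evaluation.

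## 2 Related Work

**Regression with Serially Correlated Errors.** Alternating between regression and prewhitening goes back to Cochrane and Orcutt (1949). Hannan (1963) and Hidalgo and Robinson (2002) adapt to an unknown spectrum asymptotically, with the dimension and spectrum fixed. Nobari and Gibberd (2024) give finite-sample bounds for sparse feasible generalized least squares with AR(1) errors and Gaussian designs. Our bound is uniform over designs and depends on the spectral range only through $\log\kappa$.

**Online Prediction of Linear Systems.** Tsiamis and Pappas (2020) and Ghai et al. (2020) use regression windows that grow with the memory of the optimal filter. Rashidinejad, Jiao and Russell (2020) remove this dependence when the filter has real eigenvalues. Ran-Milo, Assos and Hazan (2026) allow general eigenvalues in noiseless systems. When inputs are present, such methods fit a separate filter for each input coordinate. We know of no earlier polynomial-time guarantee that is nearly additive in dimension and ARMA order for arbitrary designs, even for one series.

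**Unknown Variances and Online Regression.** Compton and Valiant (2024) showed that two-dimensional observations permit nearly known-variance rates for a common mean. That phenomenon is the closest precedent for Stage I. Compton and Schramm (2026) treat regression with scalar noise and well-conditioned random designs, where they find statistical limits and evidence of computational ones. Our update is the online Newton step of Hazan, Agarwal and Kale (2007), applied to a nonconvex loss. Stage II combines log-periodogram regression (Wahba, 1980) with sleeping experts (Freund et al., 1997) on dyadic intervals, as in Chatterjee and Goswami (2023). The propagation lemma uses the classical localization method for Christoffel functions (Nevai, 1986).

## 3 Method

### 3.1 Setup and Overview

**Problem Formulation.** We observe
$$Y_{i,t}=m_{i,t}+R_{i,t},\qquad i\le N,\quad t\le T,$$
where $m$ is the covariate effect. Each entry has features $x_{i,t}\in\mathbb R^d$, such as the outputs of $d$ fixed experts. They form the rows of $X\in\mathbb R^{NT\times d}$.

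Entries are revealed in time order, and by series within each time. Before each entry, the forecaster sees its features and issues a density. These densities define a joint law $Q$. The regret against the true law $P$ is
$$\operatorname{Reg}(Q)=\mathbb E\sum_{i,t}\log\frac{p(Y_{i,t}\mid\text{past})}{q(Y_{i,t}\mid\text{past})}=\mathrm{KL}(P\|Q).$$
By the chain rule, forecasting each cross-section jointly gives the same regret.

**Two-Stage Decomposition.** Set
$$\Lambda=\lceil\log(8NT\kappa)\rceil,\qquad p=20\Lambda,\qquad b=6p.$$
Let $\nu$ be the uniform probability measure on the circle. Let $\Gamma_n(f)$ be the $n\times n$ matrix with entries $\int e^{\mathrm i(s-t)\omega}f\,d\nu$.

For each power of two $n$ with $8b\le n<T$, the two stages estimate spectra $\widehat f_i$ from times $1,\dots,n$. We forecast the next $n'=\min(n,T-n)$ times using the successive conditionals of
$$\mathcal N\Big(0,\ \bigoplus_i\Gamma_{n'}(\widehat f_i)+X_nX_n^\top\Big),\tag{1}$$
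where $X_n$ contains that block's features. The times before the first such block are forecast in the same way with $\widehat f_i\equiv\kappa$.

The conditional mean in (1) is $x_{i,t}^\top\widehat\beta$ plus a linear forecast from series $i$'s own residuals $Y_{i,s}-x_{i,s}^\top\widehat\beta$. Here $\widehat\beta$ is the current posterior mean under a standard normal prior. Thus the forecast is a shared trend plus a univariate residual forecast.

### 3.2 Stage I: Residualization without a Noise Model

Let $w_1,\dots,w_n$ be the coefficients of $(1+z+\dots+z^{\lfloor n/p\rfloor-1})^p$, padded with zeros and scaled so that $\sum w_t^2=1$. For $\omega_j=\pi j/n$ and any panel array $a$, write
$$\widetilde a_{i,j}=\sum_{t\le n}w_ta_{i,t}e^{-\mathrm it\omega_j}.$$

Split $\{b,\dots,n-b\}$ into its $2b$ residue classes modulo $2b$. Each class is processed separately. List its pairs $(i,j)$ lexicographically as $s=1,2,\dots$. Starting from $\beta_1=0$ and $A_0=I$, compute
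$$e_s=\widetilde Y_s-\widetilde x_s^\top\beta_s,\qquad g_s=\frac{\operatorname{Re}(\widetilde x_s\bar e_s)}{1+|e_s|^2},$$
$$A_s=A_{s-1}+g_sg_s^\top,\qquad \beta_{s+1}=\beta_s+\gamma A_s^{-1}g_s.\tag{2}$$
Here $\gamma=C_0\Lambda$ for a sufficiently large absolute constant $C_0$. Only the residuals $e_{i,j}$ pass to Stage II.

### 3.3 Stage II: Learning the Residual Spectra

Put $B=4\Lambda$, let $\gamma_E$ be Euler's constant, and define
$$o_{i,j}=\operatorname{clip}_{[-B,B]}(\log|e_{i,j}|^2+\gamma_E).$$
For each series and class, we predict these values sequentially in $j$.

Every dyadic interval $J\subseteq\{0,\dots,n-1\}$, with midpoint $c_J$, has an expert that is active when $j\in J$. It runs Vovk–Azoury–Warmuth regression with ridge parameter $e^{-8\Lambda}$ on the features $((j-c_J)/|J|)^l$, $0\le l\le4\Lambda$. Its prediction $h^J$ is clipped to $[-B,B]$.

Our prediction $\widehat h$ is the weighted mean of the active experts. Weights start at one. After outcome $o$, each active weight is multiplied by
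$$\exp\{[(o-\widehat h)^2-(o-h^J)^2]/(8B^2)\}.$$

Log loss penalizes an underestimated variance heavily, so we guard the estimate by setting
$$v_{i,j}=\operatorname{clip}_{[1,\kappa]}\max\big\{e^{\widehat h_{i,j}},\ |e_{i,j}|^2/(8\Lambda)\big\}.\tag{3}$$
Set $v_{i,j}=\kappa$ for the remaining $j\in\{0,\dots,n\}$, and $v_{i,-j}=v_{i,j}$. Frequency indices and their distances are taken modulo $2n$. On the cell $I_j=[\omega_j-\frac\pi{2n},\omega_j+\frac\pi{2n})$, define
$$\widehat f_i(\omega)=\max_l v_{i,l}\,e^{-|j-l|/b}.\tag{4}$$

The procedure uses $\operatorname{poly}(N,T,d)$ arithmetic operations and evaluations of elementary functions.

## 4 Theoretical Analysis

We bound the error of Stage I, follow it through the spectral estimate, and then bound the forecasting regret. Proofs are in Appendix A. The symbol $\lesssim$ hides absolute constants, and $\|a\|_M^2=a^\top Ma$.

### 4.1 Setting

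**Assumption 1.** The pair $(X,m)$ is deterministic. The series $R_i$ are independent, centered, stationary Gaussian processes with spectral densities $1\le f_i\le\kappa$.

Random $(X,m)$ independent of $R$ is covered by conditioning. Any known positive lower bound on the spectra can be rescaled to one.

**Regression complexity.** With $\Sigma=\bigoplus_i\Gamma_T(f_i)$, define
$$\mathcal A=\log\det(I+X^\top X)+\min_\beta\big\{\|m-X\beta\|_{\Sigma^{-1}}^2+\|\beta\|^2\big\}.$$
The quantity $\mathcal A/2$ is the standard regret bound for Bayesian linear regression when all dynamics are known. It allows a misspecified trend.

**Dynamics complexity.** A spectrum has *order $k$* if it is a ratio of positive even trigonometric polynomials of degree at most $k$. These are the positive ARMA$(k,k)$ spectra. Define
$$\mathcal K_i=\inf_{k\ge1}\ \inf_{f^\circ\text{ of order }k}\big\{k+T\|\log(f_i/f^\circ)\|_\infty^2\big\},\qquad \mathcal K=\sum_i\mathcal K_i.$$
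The forecaster knows neither $\mathcal A$ nor $\mathcal K$.

For a fixed $n$, write $F_{i,j}=\mathbb E|\widetilde R_{i,j}|^2\in[1,\kappa]$.

### 4.2 Stage I: Recovery under Arbitrary Spectra

**Proposition 1.** Under Assumption 1,
$$\sum_{i=1}^N\sum_{j=b}^{n-b}\mathbb E\min\Big\{1,\frac{|e_{i,j}-\widetilde R_{i,j}|^2}{F_{i,j}}\Big\}\lesssim\Lambda^2\mathcal A+1.$$

Each error is measured against the noise level at its own frequency. The dynamics complexity does not appear.

### 4.3 Propagation of Residual Error

Define the spectral loss
$$\ell_{i,j}=\log^2(F_{i,j}/v_{i,j})+(F_{i,j}/v_{i,j})\,\mathbf 1\{\log(F_{i,j}/v_{i,j})>1\}.$$

**Proposition 2.** Under Assumption 1, $\mathbb E[F_{i,j}/v_{i,j}]\lesssim\Lambda^2$ for all $i,j$, and
$$\sum_{i,j}\mathbb E\ell_{i,j}\lesssim\Lambda^8(\mathcal A+\mathcal K).$$

**Lemma 3 (Propagation).** Under Assumption 1, let $n'\le n$, $\Gamma=\Gamma_{n'}(f_i)$ and $G=\Gamma_{n'}(\widehat f_i)$. Then
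$$\mathbb E\big[\operatorname{tr}(G^{-1}\Gamma)-\log\det(G^{-1}\Gamma)-n'\big]\lesssim\Lambda^2\sum_j\mathbb E\ell_{i,j}+\Lambda^7\mathcal K_i.\tag{5}$$
Moreover, every Gaussian vector $M\in\mathbb R^{n'}$, with any mean and any dependence on $G$, satisfies
$$\mathbb E\|M\|_{G^{-1}}^2\lesssim\Lambda^5\,\mathbb E\|M\|_{\Gamma^{-1}}^2.\tag{6}$$

Inequality (6) takes the place of a mixing argument. It controls the part of the future that is determined by the training data.

### 4.4 End-to-End Guarantee

**Theorem 4 (Nearly additive regret).** Under Assumption 1, the polynomial-time forecaster of Section 3 satisfies
$$\boxed{\ \operatorname{Reg}(Q)\lesssim\Lambda^{11}\Big(\mathcal A+\sum_{i=1}^N\mathcal K_i\Big).\ }$$
Let $\mu_{i,t}$ and $\sigma_{i,t}^2$ be the true conditional mean and variance, and let $\widehat Y_{i,t}$ be the forecast mean. The same bound holds for
$$\mathbb E\sum_{i,t}\min\{1,(\widehat Y_{i,t}-\mu_{i,t})^2/\sigma_{i,t}^2\}.$$

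**Corollary 5.** Suppose also that $m=X\beta$ with $\|\beta\|\le1$, and that $\kappa$ and all $\|x_{i,t}\|$ are at most polynomial in $NT$.

1. If $f_i$ has order $k_i\ge1$, the regret is $\widetilde O(d+\sum_ik_i)$.
2. If $f_i$ is such a spectrum times a factor whose logarithm has bounded Hölder $C^\alpha$ norm, the regret is $\widetilde O(d+\sum_ik_i+NT^{1/(2\alpha+1)})$.
3. In case 1, if $\beta$ has $s\ge1$ nonzero entries, a mixture over supports has regret $\widetilde O(s\log(ed/s)+\sum_ik_i)$. This mixture enumerates supports and is not polynomial-time.

A known polynomial bound on $\|\beta\|$ can be absorbed into the features.

## 5 Comparisons and Lower Bounds

Below, $c>0$ is a sufficiently small absolute constant. Proofs are in Appendix B.

**Optimality.** The first bound uses the standard link between regret and mutual information.

**Proposition 6.** Let $d\le NT$, $1\le k_i\le cT/\log(eT)$ and $\kappa\ge3$. Every forecaster has regret at least $c(d+\sum_ik_i)$ on some instance of Corollary 5(1).

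**Unweighted first stages.** With the single expert $x$, Hopformer's sparsity pattern aggregate is $\widehat m(x)=\rho\operatorname{clip}_{[-C,C]}(\widehat\beta x)$. Here $\widehat\beta$ is the least-squares coefficient and $\rho\in[0,1]$. The following is a forecasting version of spurious regression (Granger and Newbold, 1974).

**Proposition 7.** Let $N=d=1$ and let $m_t=x_t$ be i.i.d. standard normal. Let $R$ be an independent stationary Gaussian AR(1) process with coefficient $1-1/n$ and innovation variance $4$. Fit $\widehat\beta$ on times $1,\dots,n$, and choose $\rho,C$ from any past data. For large $n$ and every $t>n$, any forecast of the form
$$\widehat m(x_t)+(\text{a function of the data before time }t)$$
has mean squared error at least $4+c$.

The oracle error here is $4$, and $1\le f\le4n^2$. Theorem 4 gives polylogarithmic total regret on this instance with $T=2n$.

**Nonlinear backbones.** Suppose the true backbone is supplied as a black box. Take $K=T^3$, a map $h:\mathbb R^{d-1}\to\{\pm1\}$, and
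$$R_t=\big(R_{t-d}+h(R_{t-d+1},\dots,R_{t-1})+\varepsilon_t\big)\bmod K,\tag{7}$$
with i.i.d. standard normal $\varepsilon_t$. Starting uniformly on $[0,K)^d$ makes this process stationary. Let $Y_t=x_t^\top\beta+R_t$, where $x_t$ is the indicator vector of $t\bmod d$ and $\beta\in\{0,1\}^d$.

**Theorem 8 (Black-box barrier).** Let $d\ge2$ and let $T\ge2d$ exceed an absolute constant. Consider forecasters that know (7) and access $h$ by evaluation. One of them has regret at most $d\log2$ for all $(\beta,h)$. Every one that makes at most $2^d/(128T)$ evaluations, even if randomized, has regret at least $T/32$ for some $(\beta,h)$.

## 6 Discussion and Conclusion

For independent stationary Gaussian residuals, a shared trend and separate univariate forecasters attain the sum of their complexities up to logarithms, in polynomial time. Both the way the trend is fitted and the structure of the dynamics matter for this conclusion.

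Theorem 4 excludes lagged targets as covariates and dependence between residual series. Zhang et al. allow cross-series dependence and bounded non-Gaussian data under mixing, so neither set of assumptions contains the other. Our constants and logarithmic exponent are large, and we make no empirical claim. Theorem 8 uses a discontinuous backbone and a slowly mixing process. It leaves open efficient guarantees for more regular nonlinear dynamics.

## Appendix A: Theory for the Two-Stage Forecaster

Fix $n$. Let $\beta$ attain the minimum in $\mathcal A$, and put $a=m-X\beta$. Restricting both $a$ and $\Sigma$ to a subset of coordinates cannot increase $\|a\|_{\Sigma^{-1}}$.

We drop the index $i$ when treating one series. For that series, choose $f^\circ$ of order $k$ such that $k+T\epsilon^2\le2\mathcal K_i$, where $\epsilon=\|\log(f/f^\circ)\|_\infty$. Comparison with the constant $\sqrt\kappa$ gives $2\mathcal K_i\le T\Lambda^2$. Hence $k\le e^{3\Lambda}$ and $\epsilon\le\Lambda$.

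### A.1 Three Preliminary Facts

Write $W(\omega)=\sum_tw_te^{\mathrm it\omega}$, so that $F_j=\int|W(\omega-\omega_j)|^2f\,d\nu$.

**Lemma 9 (Decoupling).** We have
$$|W(\omega)|\le e^{-p}W(0)\le e^{-p}\sqrt n\quad(b\pi/n\le|\omega|\le\pi),\qquad n\int_{I_j}f\,d\nu\le4bF_j.\tag{8}$$
Within one class, the law of $(\widetilde R_s)$ is within total variation $e^{-18\Lambda}$ of the *ideal law*, under which they are independent circular complex Gaussians with variances $F_s$. For any real panel array $y$,
$$\sum_s|\widetilde y_s|^2/F_s\le\|y\|_{\Sigma^{-1}}^2,\qquad\sum_s|\widetilde y_s|^2\le\|y\|^2.\tag{9}$$

*Proof.* With $q=\lfloor n/p\rfloor\ge n/(2p)$, we have $|W(\omega)|/W(0)\le(\pi/(q|\omega|))^p\le3^{-p}$ in the stated range. Cauchy–Schwarz gives $W(0)\le\sqrt n$.

Parseval gives $1\le W(0)^2(b/n+e^{-2p})$, so $W(0)^2\ge n/(2b)$. Since $w_t\ge0$, we have $|W(\omega)|\ge W(0)\cos(\pi/4)$ for $|\omega|\le\pi/(2n)$. This proves (8).

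The frequencies $\pm\omega_j$ of one class are at least $2b\pi/n$ apart. By (8), all $\mathbb E\widetilde R_s\widetilde R_{s'}$, and all $\mathbb E\widetilde R_s\overline{\widetilde R_{s'}}$ with $s\ne s'$, have modulus at most $\kappa ne^{-p}$.

Let $U$ map $y$ to the real and imaginary parts of $\sqrt{2/F_s}\,\widetilde y_s$. It has at most $Nn$ rows, so
$$\|U\Sigma U^\top-I\|_F\le2\kappa Nn^2e^{-p}\le e^{-18\Lambda}.$$
The Gaussian KL formula and Pinsker's inequality give the total variation bound. Also $U\Sigma U^\top\preceq2I$ implies $U^\top U\preceq2\Sigma^{-1}$, which is the first part of (9). The second is the case $f_i\equiv1$. ∎

Let $\operatorname{osc}_j$ be the oscillation of $\log f$ on the arc $|\omega-\omega_j|\le2b\Lambda\pi/n$. By (8),
$$|\log F_l-\log f(\omega)|\le\operatorname{osc}_j+e^{-2\Lambda}\qquad(\omega\in I_j,\ |l-j|\le b\Lambda).\tag{10}$$

**Lemma 10 (Consequences of rational approximation).**

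(a) $\sum_j\operatorname{osc}_j^2\lesssim\Lambda^4\mathcal K_i$.

(b) There is a partition of $\{0,\dots,n-1\}$ into $O(k\Lambda)$ dyadic intervals and a sequence $h^\circ$ with $|h_j^\circ-\log f^\circ(\omega_j)|\lesssim e^{-2\Lambda}$. On each interval, $h^\circ$ is a combination of the Stage-II features with coefficient norm $O(e^{3\Lambda})$.

(c) The canonical correlations $\rho_l$ between $R_{1:n}$ and $R_{n+1:n+n'}$ satisfy $\sum_l\rho_l^2\lesssim\mathcal K_i$.

*Proof.* (a) The function $\chi=\operatorname{clip}_{[0,\Lambda]}\log f^\circ$ is within $\epsilon$ of $\log f$. A nonconstant $f^\circ$ takes each value at most $2k$ times, so $\chi$ has total variation at most $2k\Lambda$. Its squared oscillation on an arc is at most $\Lambda$ times its variation there. Each point lies in $O(\Lambda^2)$ arcs. The sum is therefore $O(n\epsilon^2+k\Lambda^4)$.

(b) By Fejér–Riesz factorization, $\log f^\circ$ is a constant plus at most $2k$ terms $\pm2\operatorname{Re}\log(1-\zeta e^{\mathrm i\omega})$ with $0<|\zeta|<1$.

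For a dyadic interval $J$, put $\lambda=\pi|J|/n$ and $\omega_J=\pi c_J/n$. Starting from the full interval, split $J$ whenever $|J|>1$ and some $-\arg\zeta$ is within circular distance $4\lambda$ of $\omega_J$. Each level has $O(k)$ splits, so there are $O(k\Lambda)$ leaves. Singletons and constant $f^\circ$ are fitted exactly.

On any other leaf, $4\lambda\le\pi$. For complex $\omega$ with $|\omega-\omega_J|\le2\lambda$, we have $|1-\zeta e^{\mathrm i\omega}|\ge\sin2\lambda\ge\lambda$. Thus $\log(1-\zeta e^{\mathrm i\omega})$ is analytic on this disc, with derivative of modulus at most $2/\lambda$.

By Cauchy's estimate, the Taylor coefficient of order $l\ge1$ of $\log f^\circ$, in the variable $(\omega-\omega_J)/\lambda$, has modulus at most $16k2^{-l}$. The constant term has modulus at most $2\Lambda$. On $J$ the variable has modulus at most $1/2$, so truncation at degree $4\Lambda$ has error $O(k4^{-4\Lambda})=O(e^{-2\Lambda})$.

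(c) Since $\rho_l\le1$, we may assume $\epsilon\le1$. The autocovariances of $f^\circ$ at positive lags satisfy a linear recursion of order $k$. Its past–future cross-covariance therefore has rank at most $k$.

Since $|f-f^\circ|\le2\epsilon f$, Cauchy–Schwarz bounds the whitened cross-covariance of $f-f^\circ$ by $2\epsilon$ in operator norm. Hence $\rho_{k+1}\le2\epsilon$ and $\sum\rho_l^2\le k+4n\epsilon^2$. ∎

**Lemma 11 (The planar score).** Let $\xi$ be circular complex Gaussian with variance $F\in[1,\kappa]$. Let $\Delta\in\mathbb C$, $u=\min(1,|\Delta|^2/F)$ and $\psi(z)=\bar z/(1+|z|^2)$. Then
$$\mathbb E\psi(\Delta+\xi)=H/\Delta\quad\text{for a real }H\in[c_0u,u],\qquad c_0=e^{-4}/2,\tag{11}$$
where the expectation is zero if $\Delta=0$. Also,
$$\mathbb E\frac1{1+|\Delta+\xi|^2}\lesssim\frac{\Lambda}{\max(F,|\Delta|^2)}.\tag{12}$$

*Proof.* The average of $1/(\Delta+z)$ over $|z|=\rho$ is $1/\Delta$ for $\rho<|\Delta|$, and zero for $\rho>|\Delta|$. So a rotationally invariant $V$ with bounded density satisfies
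$$\mathbb E(\Delta+V)^{-1}=\mathbb P(|V|<|\Delta|)/\Delta.$$

Take $V$ independent of $\xi$ with density $\pi^{-1}(1+|z|^2)^{-2}$. The identity gives $\psi(z)=\mathbb E(z+V)^{-1}$. Applying it to $\xi+V$ gives $H=\mathbb P(|\xi+V|<|\Delta|)$.

The density of $\xi+V$ is at most $1/(\pi F)$. On $|z|\le\sqrt F$ it is at least $e^{-4}/(2\pi F)$, because $\mathbb P(|V|\le1)=1/2$. This proves (11).

For (12), splitting at $|\Delta+\xi|^2=F$ gives the bound $(1+\log(1+F))/F$. When $y=|\Delta|^2/F>1$, splitting at $|\Delta+\xi|=|\Delta|/2$ gives
$$4|\Delta|^{-2}+F^{-1}e^{-y/4}\log(1+Fy/4)\lesssim\Lambda|\Delta|^{-2}.\qquad∎$$

### A.2 Proof of Proposition 1

*Step 1 (conditional moments).* Fix a class and work under its ideal law. Let $\mathbb E_s$ condition on the coefficients before $s$. Define
$$\theta_s=\beta-\beta_s,\qquad\Delta_s=e_s-\widetilde R_s=\widetilde x_s^\top\theta_s+\widetilde a_s,$$
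$$u_s=\min(1,|\Delta_s|^2/F_s),\qquad\alpha_s=|\widetilde a_s|^2/F_s.$$
These quantities are predictable. Put
$$r_s=g_s^\top\theta_s=\operatorname{Re}[(\Delta_s-\widetilde a_s)\psi(e_s)].$$
By (11) and $H\le|\Delta_s|^2/F_s$,
$$\mathbb E_sr_s\ge H-\sqrt{\alpha_sH}\ge(c_0u_s-\alpha_s)/2.$$
By (12) and $|\psi(z)|^2\le(1+|z|^2)^{-1}$, there is an absolute $C_1$ with
$$\mathbb E_sr_s^2\le C_1\Lambda(u_s+\alpha_s).$$

*Step 2 (potential).* Expanding (2) gives
$$\|\theta_{s+1}\|_{A_s}^2=\|\theta_s\|_{A_{s-1}}^2+r_s^2-2\gamma r_s+\gamma^2g_s^\top A_s^{-1}g_s.$$
All terms are integrable because $\psi$ is bounded. We have $g_s^\top A_s^{-1}g_s\le\log(\det A_s/\det A_{s-1})$. By (9), $\sum_sg_sg_s^\top\preceq X^\top X$ and $\sum_s\alpha_s\le\mathcal A$. Summing and taking expectations yields
$$(c_0\gamma-C_1\Lambda)\sum_s\mathbb Eu_s\le\|\beta\|^2+(\gamma+C_1\Lambda)\mathcal A+\gamma^2\log\det(I+X^\top X).$$
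Choose $C_0\ge2C_1/c_0$. Under the ideal law,
$$\sum_s\mathbb Eu_s\lesssim\Lambda\mathcal A.\tag{13}$$

*Step 3 (transfer).* Since $\sum u_s\le Nn$, returning to the true law adds at most $e^{-17\Lambda}$. Sum over the $2b$ classes. ∎

### A.3 Proof of Proposition 2

*Step 1 (online regression).* We use the following bound of Vovk (2001) and Azoury and Warmuth (2001). With ridge parameter $\lambda$, features $\phi_j$ and outcomes in $[-B,B]$, their predictor has squared-loss regret against any $\theta$ at most
$$\lambda\|\theta\|^2+B^2\log\det\Big(I+\lambda^{-1}\sum_j\phi_j\phi_j^\top\Big).$$
On each interval of Lemma 10(b), this is $O(\Lambda^4)$. Clipping cannot increase the loss.

The map $h\mapsto e^{-(o-h)^2/(8B^2)}$ is concave on $[-B,B]$. The total expert weight therefore never increases, and it starts below $2n$. So the aggregate's loss exceeds that of any expert, on that expert's interval, by at most $8B^2\log(2n)$. For each series and class, and any outcomes,
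$$\sum_j(o_j-\widehat h_j)^2\le\sum_j(o_j-h_j^\circ)^2+O(k\Lambda^5).\tag{14}$$

*Step 2 (log-spectrum error).* Work under the ideal law of a class. The variable $\log|\widetilde R_s|^2+\gamma_E$ has mean $\log F_s$, and clipping changes its mean by at most $2e^{-3\Lambda}$. Shifting $\widetilde R_s$ by $\Delta_s$ changes its law by at most $\sqrt{u_s}$ in total variation. Hence
$$|\mathbb E_so_s-\log F_s|\le2B\sqrt{u_s}+2e^{-3\Lambda}.$$

Both $\widehat h_s$ and $h_s^\circ$ are predictable, so (14) holds in expectation with $o_s$ replaced by $\mathbb E_so_s$. By (10) and Lemma 10, $\sum_j(h_j^\circ-\log F_j)^2\lesssim\Lambda^4\mathcal K_i$. Together with (13), this gives
$$\sum_s\mathbb E(\widehat h_s-\log F_s)^2\lesssim\Lambda^5\mathcal K+\Lambda^3\mathcal A.\tag{15}$$

*Step 3 (underestimation).* From (3),
$$1/v_s\le1/\kappa+9\Lambda/(1+|e_s|^2).$$
Thus (12) gives $\mathbb E_s[F_s/v_s]\lesssim\Lambda^2$. The event $\log(F_s/v_s)>1$ implies the predictable event $\log F_s-\widehat h_s>1$. The second term of $\ell_s$ therefore has conditional mean $O(\Lambda^2(\widehat h_s-\log F_s)^2)$.

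If $|e_s|^2\le8\Lambda F_s$, then $|\log(F_s/v_s)|\le|\widehat h_s-\log F_s|$. The opposite event has conditional probability at most $u_s+e^{-3\Lambda}$, and always $|\log(F_s/v_s)|\le\Lambda$. Consequently,
$$\mathbb E_s\ell_s\lesssim\Lambda^2\big[(\widehat h_s-\log F_s)^2+u_s+e^{-3\Lambda}\big].$$

*Step 4 (transfer).* By (13) and (15), each class contributes $O(\Lambda^7(\mathcal A+\mathcal K))$. Its total loss and each ratio $F_s/v_s$ are at most $e^{3\Lambda}$, so Lemma 9 transfers both estimates to the true law.

Sum over classes and reflect to negative frequencies. The remaining $O(b)$ indices of each series have $v_j=\kappa$. For them, $F_j/v_j\le1$ and $\ell_j\le\Lambda^2$. Their contribution is absorbed because $\mathcal K\ge N$. ∎

### A.4 Proof of Lemma 3

*Step 1 (localization).* Identify $y\in\mathbb C^{n'}$ with $y(\omega)=\sum_ty_te^{\mathrm it\omega}$. The product $y(\omega)W(\omega-\omega')/W(0)$ has at most $2n$ Fourier coefficients. Cauchy–Schwarz, Parseval and (8) give
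$$|y(\omega')|^2\le2n\int_{|\omega-\omega'|\le b\pi/n}|y|^2d\nu+2ne^{-2p}\int|y|^2d\nu.\tag{16}$$
By (4), $1\le\widehat f\le\kappa$, and $\widehat f(\omega)\ge e^{-2}\widehat f(\omega')$ on this arc. Hence
$$\widehat f(\omega')|y(\omega')|^2\lesssim n\int|y|^2\widehat f\,d\nu.\tag{17}$$

*Step 2 (reduction to frequencies).* Choose real $y_1,\dots,y_{n'}$, orthonormal for $G$, with $\Gamma y_l=\lambda_lGy_l$. Maximizing (17) over their unit complex combinations gives $\widehat f\sum_l|y_l|^2\lesssim n$ pointwise.

Let $\varphi(z)=z-1-\log z$. The eigenvalue $\lambda_l$ is the mean of $f/\widehat f$ under the probability measure $|y_l|^2\widehat f\,d\nu$. By Jensen's inequality, the expression inside the expectation in (5) satisfies
$$\sum_l\varphi(\lambda_l)\lesssim n\int\varphi(f/\widehat f)\,d\nu.$$

*Step 3 (one cell).* We use $\varphi(z)\lesssim\log^2z+z\mathbf 1\{\log z>3\}$. On $I_j$,
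$$v_j\le\widehat f\le\max_{|l-j|\le b\Lambda}v_l,$$
because more distant terms in (4) are below one. So (10) gives
$$\log^2(f/\widehat f)\lesssim\operatorname{osc}_j^2+e^{-4\Lambda}+\sum_{|l-j|\le b\Lambda}\ell_l.$$

If $\log(f/\widehat f)>3$ somewhere on $I_j$, then $\log(F_j/v_j)>1$ or $\operatorname{osc}_j>1$. By (8),
$$n\int_{I_j}\frac f{\widehat f}\,\mathbf 1\{\log(f/\widehat f)>3\}\,d\nu\le4b\Big(\ell_j+\frac{F_j}{v_j}\operatorname{osc}_j^2\Big).$$
Summing over $j$ and using Proposition 2 and Lemma 10(a) proves (5).

*Step 4 (dependent vectors).* Define
$$f^*(\omega)=2n\int_{|\omega'-\omega|\le b\pi/n}f(\omega')\,d\nu(\omega')\ge1,\qquad\Gamma^*=\Gamma_{n'}(f^*).$$
Integrating (16) against $f$ gives $\Gamma\preceq2\Gamma^*$. On $I_l$, (4) and (8) give
$$f^*/\widehat f\lesssim b\sum_{|j-l|\le b+1}F_j/v_j.$$
Hence $\mathbb E[f^*/\widehat f]\lesssim\Lambda^4$ at every frequency.

Put $z=(\Gamma^*)^{-1}M$. For real $y$, we have $y^\top M=\int\overline{y(\omega)}z(\omega)f^*d\nu$. Cauchy–Schwarz and maximization over $\|y\|_G=1$ give
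$$\|M\|_{G^{-1}}^2\le\int|z|^2(f^*)^2/\widehat f\,d\nu.$$

Fix $\omega$ and let $\tau=\mathbb E|z(\omega)|^2$. Gaussian tails give $\mathbb E[|z|^2\mathbf 1\{|z|^2>C\Lambda\tau\}]\le\tau e^{-\Lambda}$ for an absolute $C$. Since $e^{-\Lambda}\le1/\widehat f\le1$, it follows that
$$\mathbb E[|z|^2/\widehat f]\lesssim\Lambda\tau\,\mathbb E[1/\widehat f],$$
whatever the dependence between $z$ and $\widehat f$. Therefore
$$\mathbb E\|M\|_{G^{-1}}^2\lesssim\Lambda^5\,\mathbb E\int|z|^2f^*d\nu=\Lambda^5\,\mathbb E\|M\|_{(\Gamma^*)^{-1}}^2\le2\Lambda^5\,\mathbb E\|M\|_{\Gamma^{-1}}^2.\qquad∎$$

### A.5 Proof of Theorem 4

*Step 1 (one block).* Now let $G$ and $\Gamma$ be the direct sums over series for the block after time $n$. Since $G\succeq I$,
$$\log\det(G+X_nX_n^\top)\le\log\det G+\log\det(I+X^\top X).$$
The ridge identity gives, for every $y$,
$$\|y\|_{(G+X_nX_n^\top)^{-1}}^2\le\|y-X_n\beta\|_{G^{-1}}^2+\|\beta\|^2.$$

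Given the first $n$ times, $G$ is fixed. The block's residual vector is then Gaussian, with some mean $M$ and a deterministic covariance $\Gamma^\circ$. Here $I\preceq\Gamma^\circ\preceq\Gamma\preceq\kappa I$, because $\Gamma^\circ$ is a Schur complement of a matrix that dominates $I$. With $a$ restricted to the block, twice the block's regret is at most
$$\mathcal A+\mathbb E\|a+M\|_{G^{-1}}^2+\mathbb E\big[\operatorname{tr}(G^{-1}\Gamma)-\log\det(G^{-1}\Gamma)-Nn'\big]+\log\frac{\det\Gamma}{\det\Gamma^\circ}.\tag{18}$$

*Step 2 (dependence on the past).* Let $\rho_l$ range over the canonical correlations of all series. Lemma 10(c) gives
$$\mathbb E\|M\|_{\Gamma^{-1}}^2=\sum_l\rho_l^2\lesssim\mathcal K.$$
Applying (6) to each series bounds the second term of (18) by $O(\Lambda^5(\mathcal A+\mathcal K))$. Since $1-\rho_l^2\ge1/\kappa$, the last term is
$$-\sum_l\log(1-\rho_l^2)\le(1+\log\kappa)\sum_l\rho_l^2\lesssim\Lambda\mathcal K.$$

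*Step 3 (summation).* By (5) and Proposition 2, the third term of (18) is $O(\Lambda^{10}(\mathcal A+\mathcal K))$. There are $O(\Lambda)$ blocks.

The initial block has at most $16b$ times, $M=0$, and $G=\kappa I\succeq\Gamma=\Gamma^\circ$. There (18) is at most $2\mathcal A+16bN\Lambda$. The chain rule now gives the regret bound.

*Step 4 (point forecasts).* Minimizing over the forecast variance $\widehat\sigma^2$ shows that
$$\mathrm{KL}\big(\mathcal N(\mu,\sigma^2)\,\|\,\mathcal N(\widehat Y,\widehat\sigma^2)\big)\ge\tfrac12\log\big(1+(\widehat Y-\mu)^2/\sigma^2\big).$$
The right side is at least $\frac13\min\{1,(\widehat Y-\mu)^2/\sigma^2\}$. Sum over entries. ∎

### A.6 Proof of Corollary 5

Under the stated bounds, $\mathcal A=O(d\Lambda)$. In case 1, $\mathcal K_i\le k_i$.

In case 2, Jackson's theorem approximates the Hölder factor by an even trigonometric polynomial of degree $r$ with relative error $O(r^{-\alpha})$. Take $r$ of order $T^{1/(2\alpha+1)}$.

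In case 3, mix the laws $Q_S$ built from feature subsets $S$. Use the prior $\pi(S)\propto e^{-|S|}/\binom d{|S|}$ of Zhang et al. The mixture's regret is at most $\operatorname{Reg}(Q_S)+\log(1/\pi(S))$ for every $S$. Take $S$ to be the true support. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Proposition 6

Under any prior, average regret is at least the mutual information between parameters and data. It suffices to obtain the two terms from separate priors.

*Step 1 (covariates).* Take $f_i\equiv1$ and $\beta$ uniform on $\{\pm d^{-1/2}\}^d$. Let $d$ feature vectors be $\sqrt d$ times the coordinate vectors, and let the rest vanish. The data contain $d$ independent signs in unit Gaussian noise, so the information is of order $d$.

*Step 2 (dynamics).* Take $m=0$. For one series and $\theta\in\{\pm1\}^k$, put
$$f_\theta(\omega)=2+T^{-1/2}\sum_{l\le k}\theta_l\cos l\omega.$$
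By Bernstein's inequality, $\|f_\theta-2\|_\infty$ is at most twice the maximum of $|f_\theta-2|$ on $8k$ equispaced points. By Hoeffding's inequality, $1\le f_\theta\le3$ fails for at most a fraction $16ke^{-T/(8k)}\le1/T$ of sign vectors. Draw $\theta$ uniformly from the others. By symmetry, each $\theta_l$ is a fair sign.

Given $\theta_l$, the statistic $\sum_{t\le T-l}R_tR_{t+l}$ has mean $\theta_l\mu$, where $\mu=(T-l)/(2\sqrt T)\ge\sqrt T/4$. Its variance is at most $9T$. By Cauchy–Schwarz, its two conditional laws are at total variation distance at least $\mu^2/(\mu^2+9T)\ge1/145$. Pinsker's inequality gives $I(\theta_l;R)\ge c'$ for an absolute $c'>0$.

Subadditivity of conditional entropy yields
$$I(\theta;R)\ge c'k+\log(1-1/T)\ge c'k/2,$$
since the hypothesis forces $T$ to be large when $c$ is small. Independent priors add this bound over series. ∎

### B.2 Proof of Proposition 7

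On the fitting sample, $\widehat\beta=1+x^\top R/\|x\|^2$ and $\mathbb E\|R\|^2\ge2n^2$. Gaussianity gives $\mathbb E\|R\|^4\le3(\mathbb E\|R\|^2)^2$. By Paley–Zygmund, $\mathbb P(\|R\|\ge n)\ge1/12$.

Given $R$, the variable $x^\top R$ is $\mathcal N(0,\|R\|^2)$. Hence $x^\top R\le-2n$ with probability bounded below. Since $\mathbb P(\|x\|^2>2n)\to0$, we obtain $\mathbb P(\widehat\beta\le0)\ge c$.

On that event, $x-\widehat m(x)$ is odd and has modulus at least $|x|$. The fresh covariate $x_t$ and the innovation are independent of each other and of the past. The conditional mean squared error is therefore at least $5$ on this event, and at least $4$ elsewhere. ∎

### B.3 Proof of Theorem 8

The uniform mixture over $\beta$ has regret at most $d\log2$. The lower bound adapts the hidden-key argument of Even and Mansour (1997). Draw $\beta$ uniformly. Let $h$ take independent fair signs on the cells of a grid of side $1/K$.

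*Step 1 (reference run).* Independently of $\beta$, draw another such table $h'$, fair signs $\eta_t$, and $Y'_{1:d}$ uniform on $[0,K)^d$. Set
$$Y'_t=Y'_{t-d}+\eta_t+\varepsilon_t.$$
Run the forecaster on $Y'$ with oracle $h'$, obtaining forecasts $Q'_t$. This entire run is independent of $\beta$. Put $R'_t=(Y'_t-x_t^\top\beta)\bmod K$.

*Step 2 (coupling).* Start the true process from $R'_{1:d}$, which is uniform given $\beta$. Use the same $\varepsilon_t$ and the same random seed for the forecaster. When the window at time $t$ enters a new cell, assign that cell the sign $\eta_t$. Give cells that are never visited their values in $h'$. This generates the correct joint law of $(\beta,h,R)$.

The two runs agree unless one of the following occurs.

- Two windows of $R'$ share a cell. Each new coordinate has conditional density at most one, so this has probability at most $T^2/K$.
- Some $Y'_t-x_t^\top\beta$ leaves $[0,K)$. The starting values are uniform and the total expected absolute increment is $O(T)$, so this has probability $O(T/K)$.
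- A reference query lands in a cell visited by $R'$. Given the reference run, each window is uniform over $2^{d-1}$ distinct cells. With at most $2^d/(128T)$ queries, this has probability at most $1/64$.

For large $T$, the total probability is at most $1/32$.

*Step 3 (loss).* For $t>d$, let $P_t^\pm$ be the law of
$$x_t^\top\beta+\big((R'_{t-d}\pm1+\varepsilon)\bmod K\big)$$
over a standard normal $\varepsilon$. For large $K$, these laws are at total variation distance at least $1/2$. The sign $\eta_t$ is independent of $(P_t^+,P_t^-,Q'_t)$. Hence
$$\mathbb E\,\mathrm{TV}(P_t^{\eta_t},Q'_t)^2\ge1/16.$$

Outside the three events above, $P_t^{\eta_t}$ is the true conditional law and $Q'_t$ is the actual forecast. By Pinsker's inequality, the expected regret at time $t$ is at least $2(1/16-1/32)=1/16$. Summing over the $T-d\ge T/2$ times gives average regret at least $T/32$. Some $(\beta,h)$ attains this bound. ∎
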